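\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{crl}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}
\begin{frontmatter}

\title{A short proof of efficiency and Wilks' theorem for split sample mean empirical likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The split sample mean empirical likelihood (SSMEL) of Liu, Chen and Yang handles massive data by applying empirical likelihood to $K$ subset means. We give a short proof that its estimator is as efficient as the full-data estimator and that its likelihood ratio obeys Wilks' theorem. One Taylor expansion of the logarithm, valid over the whole parameter space, gives both the rate and the limit law. No preliminary consistency proof or Lagrange equations are needed. The proof covers every sequence $K\to\infty$ and weakens the original moment assumption. An example shows that $K\to\infty$, which is implicit in the original argument, cannot be omitted.
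\end{abstract}

\end{frontmatter}

\section{Introduction}

A dataset that is too large to analyze at once is usually cut into subsets whose summaries are then combined. Tests based on the combined estimator typically require a covariance estimate. Empirical likelihood \citep{owen88,qin1994} needs none, but it places a separate weight on every observation and becomes expensive in large samples. \citet{liu2023} therefore proposed the split sample mean empirical likelihood (SSMEL), which places one weight on each of $K$ subset means of the estimating function. Their main result is that this compression loses nothing to first order: the estimator has the full-data normal limit, and the likelihood ratio has a chi-squared limit. Block means were used earlier for dependent data by \citet{kitamura1997}. More recently, \citet{wang2025} studied the same estimator under the name grouped empirical likelihood. They let $K\to\infty$ with any subset size, and assume two derivatives and a third moment.

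The standard proofs for such estimators have several stages. \citet{qin1994} locate a local optimum within $n^{-1/3}$ of the true value and then expand the Lagrange equations. \citet{newey2004} treat the global optimum. They bound the optimal multiplier, bound the sample moment at the estimator in two rounds, deduce consistency, and finally expand and invert the joint first-order conditions. \citet{liu2023} adapt that argument. Another approach approximates the dual criterion by a quadratic on $n^{-1/2}$-neighbourhoods \citep{hjort2009,hjort2018,peng2018}. It avoids the joint first-order conditions, but a global optimum must still be brought into such a neighbourhood by a separate argument. Global consistency is itself the subject of \citet{liang2023}, who allow noncompact parameter spaces under stronger moment conditions.

In this paper, we show that the quadratic approximation can do the global work too. Put $h=\sqrt n(\theta-\theta_0)$, and let $\lambda$ be the suitably scaled multiplier. The approximation is usually stated for bounded $h$ and bounded $\lambda$. We observe that it holds, by the same few lines, whenever the \emph{product} $\|\lambda\|(1+\|h\|)$ is bounded. This has three benefits. First, a multiplier of length proportional to $1/\|h\|$ excludes all distant parameter values at once, so the separate consistency and rate arguments disappear. Second, what remains is a least squares problem, and both limit theorems follow from the Pythagorean identity. Finally, bounded and growing subset sizes are handled together, and the envelope of the estimating function needs only a first moment instead of a moment of order $\alpha>2$.

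The other ingredients are borrowed. Bounding the criterion from below by a trial multiplier is a device of \citet{qin1994} and \citet{newey2004}, and the weight $1+\|h\|$ is familiar from \citet{huber1967}. The use of concavity follows \citet{hjort1993} and \citet{hjort2009}. The final comparison with a least squares solution follows \citet{pakes1989}.

Section 2 defines the estimator. Section 3 states the results and explains the role of $K$, and Section 4 concludes. The complete proofs are in the Appendix.

\section{Methodology}

Let $x_1,\dots,x_n$ be independent copies of a random vector $X$. The parameter ranges over a fixed set $\Theta\subset\R^p$. The estimating function $g(x,\theta)$ takes values in $\R^r$, $r\ge p$, and $\E g(X,\theta_0)=0$ at the true value $\theta_0$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms.

\subsection{Empirical likelihood}

The empirical likelihood ratio for the hypothesis that $v_1,\dots,v_N\in\R^r$ have mean zero is
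\[
R=\sup\Big\{\prod_{j=1}^N Np_j:\ p_j\ge0,\ \sum_{j=1}^Np_j=1,\ \sum_{j=1}^Np_jv_j=0\Big\},
\]
with $R=0$ when no such weights exist. Its dual form \citep{owen2001} is
\begin{equation}\label{dual}
-\log R=\sup\Big\{\sum_{j=1}^N\log(1+\lambda^Tv_j):\ \lambda^Tv_j>-1\text{ for all }j\Big\}.
\end{equation}
The full-data method takes $N=n$ and $v_j=g(x_j,\theta)$, and minimizes \eqref{dual} over $\theta$.

\subsection{Split sample mean empirical likelihood}

Split $\{1,\dots,n\}$, independently of the data, into subsets $S_1,\dots,S_K$ of size $m=n/K$. Because the data are i.i.d., we may regard the split as nonrandom. Let $\bar g^{(k)}(\theta)=m^{-1}\sum_{i\in S_k}g(x_i,\theta)$, and fix an open interval $\mathcal V$ with $0\in\mathcal V\subset(-1,\infty)$. The criterion of \citet{liu2023} is
\begin{equation}\label{crit}
\ell_S(\theta)=\sup\Big\{\sum_{k=1}^K\log\big[1+\lambda^T\bar g^{(k)}(\theta)\big]:\ \lambda^T\bar g^{(k)}(\theta)\in\mathcal V\text{ for all }k\Big\},
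\end{equation}
which takes values in $[0,\infty]$. The SSMEL estimator minimizes it over $\Theta$. We allow, more generally, any estimator $\hat\theta_S\in\Theta$ such that
\begin{equation}\label{est}
\ell_S(\hat\theta_S)\le\inf_{\theta\in\Theta}\ell_S(\theta)+o_p(1).
\end{equation}
The choice $K=n$ gives back the full-data method.

\section{Asymptotic properties}

Throughout, $K=K_n\to\infty$ as $n\to\infty$. The growth may be arbitrarily slow, and $m$ may be bounded or unbounded. We work under the following conditions.

\begin{assumption}\label{A1}
$\Theta$ is compact, $\theta_0$ lies in its interior, and $\E g(X,\theta)\ne0$ for all other $\theta\in\Theta$.
\end{assumption}
\begin{assumption}\label{A2}
For each $\theta\in\Theta$, the map $g(X,\cdot)$ is almost surely continuous at $\theta$. It is almost surely continuously differentiable on a neighbourhood $\mathcal N\subset\Theta$ of $\theta_0$.
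\end{assumption}
\begin{assumption}\label{A3}
$\E\sup_{\theta\in\Theta}\|g(X,\theta)\|<\infty$ and $\E\|g(X,\theta_0)\|^2<\infty$.
\end{assumption}
\begin{assumption}\label{A4}
The covariance matrix $\Omega$ of $g(X,\theta_0)$ is invertible.
\end{assumption}
\begin{assumption}\label{A5}
$\E\sup_{\theta\in\mathcal N}\|\partial g(X,\theta)/\partial\theta^T\|<\infty$, and the matrix $G=\E[\partial g(X,\theta_0)/\partial\theta^T]$ has rank $p$.
\end{assumption}

\begin{rmk}
These are the five assumptions of \citet{liu2023}, with $\Theta$ the compact set of their Assumption 1, except that the third is weaker. They require $\E\sup_\theta\|g(X,\theta)\|^\alpha<\infty$ for some $\alpha>2$. For least squares with errors independent of the covariates, their condition asks for more than four moments of the covariates, while Assumption~\ref{A3} asks for two.
\end{rmk}

\begin{theorem}\label{thm1}
Let Assumptions~{\rm\ref{A1}--\ref{A5}} hold, and put $\Sigma=(G^T\Omega^{-1}G)^{-1}$. Then
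\[
\sqrt n(\hat\theta_S-\theta_0)=-\Sigma G^T\Omega^{-1}\frac1{\sqrt n}\sum_{i=1}^ng(x_i,\theta_0)+o_p(1)\dto N(0,\Sigma).
\]
\end{theorem}

This is Theorem 1 of \citet{liu2023}. Their statement prints $(G^T\Omega G)^{-1}$, a misprint for the matrix above, which is the one in their Section 2.1. The leading term does not depend on $K$, so $\hat\theta_S$ differs from the full-data estimator by $o_p(n^{-1/2})$. The next two results are their Theorem 2 and Corollary 2, on testing without and with nuisance parameters.

\begin{theorem}\label{thm2}
If Assumptions~{\rm\ref{A1}--\ref{A5}} hold, then
\[
\mathcal W(\theta_0)=2\big[\ell_S(\theta_0)-\ell_S(\hat\theta_S)\big]\dto\chi^2_p.
\]
\end{theorem}

\begin{crl}\label{crl1}
Write $\theta=(\phi,\gamma)$ and $\theta_0=(\phi_0,\gamma_0)$, where $\phi\in\R^q$ and $1\le q<p$. If Assumptions~{\rm\ref{A1}--\ref{A5}} hold, then
\[
\mathcal W(\phi_0)=2\Big[\inf_{\gamma:(\phi_0,\gamma)\in\Theta}\ell_S(\phi_0,\gamma)-\ell_S(\hat\theta_S)\Big]\dto\chi^2_q.
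\]
\end{crl}

\begin{rmk}\label{rmkK}
The condition $K\to\infty$ is not displayed by \citet{liu2023}, although their proof applies the law of large numbers across subsets. Both theorems are false without it. Take $X=(U,V)\sim N(0,I_2)$, $g(X,\theta)=(U-\theta,V)^T$, $\Theta=[-1,1]$ and $\mathcal V=(-1,\infty)$. All the original assumptions hold, with $\theta_0=0$ and $\Sigma=1$. Fix $K\ge2$, and denote the subset means by $(\bar U_k,\bar V_k)$. With probability $2^{1-K}$ the $\bar V_k$ share a sign. Then $\ell_S\equiv\infty$ and $\mathcal W(\theta_0)$ is undefined.

On the complementary event $B$, let $(p_k)$ be the probability vector that maximizes $\prod_kp_k$ subject to $\sum_kp_k\bar V_k=0$. By \eqref{dual}, $\sum_kp_k\bar U_k$ is the unique minimizer of $\ell_S$ unless it falls outside $\Theta$, an event whose probability tends to zero. Given the $\bar V_k$,
\[
\sqrt n\sum_kp_k\bar U_k\sim N(0,\sigma^2),\qquad\sigma^2=K\sum_kp_k^2 .
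\]
Almost surely the weights are not all equal, so $\sigma>1$. The weights are unchanged when the $\bar V_k$ are multiplied by $\sqrt m$, so their law does not depend on $n$. Choose $\sigma_0>1$ with $b=\PP(B,\ \sigma\ge\sigma_0)>0$, and let $\Phi$ be the standard normal distribution function. However the minimizer is chosen off $B$, for large $t$ we have
\[
\liminf_{n\to\infty}\PP(\sqrt n\,\hat\theta_S>t)\ge b\,[1-\Phi(t/\sigma_0)]>1-\Phi(t).
\]
Hence the limit is not $N(0,1)$. See \citet{zhang2014} for related nonstandard limits of blockwise empirical likelihood.
\end{rmk}

\begin{rmk}
\citet{liu2023} also state a mean squared error bound of order $1/n$ as their Corollary 1. We do not claim it, because it needs further conditions. In the example above, let $K\to\infty$ so slowly that $n2^{-K}\to\infty$, and select the minimizer $\hat\theta_S=1$ whenever $\ell_S\equiv\infty$. Theorem~\ref{thm1} applies, yet $n\E\hat\theta_S^2\ge n2^{1-K}\to\infty$.
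\end{rmk}

\section{Conclusion}

We have derived the efficiency of the SSMEL and its Wilks' theorem from one expansion of the dual criterion. With $K=n$, the same argument proves the classical results for the global maximum empirical likelihood estimator. The proof uses a compact parameter space and fixed dimensions. It would be interesting to know how far the expansion remains useful when $p$ and $r$ grow with $K$.

\appendix
\section{Proofs}

Besides the classical law of large numbers and central limit theorem, we use two textbook facts.
\begin{itemize}
\item[(F1)] Let $\Theta$ be compact, let $a(X,\cdot)$ be almost surely continuous at each $\theta\in\Theta$, and let $\E\sup_\theta\|a(X,\theta)\|<\infty$. Then $\E a(X,\cdot)$ is continuous and $\sup_\theta\|n^{-1}\sum_ia(x_i,\theta)-\E a(X,\theta)\|\pto0$ \citep[Lemma 2.4]{newey1994}.
\item[(F2)] If $Y_m$ and $Y$ are nonnegative and integrable, $Y_m\dto Y$ and $\E Y_m\to\E Y$, then $\{Y_m\}$ is uniformly integrable \citep[Theorem 3.6]{billingsley1999}.
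\end{itemize}
Statements about suprema are read in outer probability where necessary.

Replacing $g$ by $\Omega^{-1/2}g$ changes neither $\ell_S$ nor the assertions, so we assume $\Omega=I$. Write $h=\sqrt n(\theta-\theta_0)$, and likewise $h_n$ for $\theta_n$. Define
\[
w_k(\theta)=\frac1{\sqrt n}\sum_{i\in S_k}g(x_i,\theta),\quad s(\theta)=\sum_{k=1}^Kw_k(\theta),\quad z_k=w_k(\theta_0),\quad Z=s(\theta_0).
\]
Then $Z\dto N(0,I)$. Rescaling $\lambda$ in \eqref{crit} gives
\[
\ell_S(\theta)=\sup_{\lambda\in\R^r}f(\theta,\lambda),\qquad f(\theta,\lambda)=\sum_{k=1}^K\log\big[1+\lambda^Tw_k(\theta)\big],
\]
where $f=-\infty$ unless every $\lambda^Tw_k(\theta)$ lies in $\mathcal V$. The function $f$ is concave in $\lambda$.

The first two lemmas concern only sample averages.

\begin{lemma}\label{lem1}
There are an integrable $L(X)\ge0$ and a constant $c>0$ such that:
\begin{enumerate}
\item[\rm(a)] almost surely, $\|g(X,\theta)-g(X,\theta_0)\|\le L(X)\|\theta-\theta_0\|$ for all $\theta\in\Theta$;
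\item[\rm(b)] $s(\theta_n)=Z+Gh_n+o_p(1)$ for any random $\theta_n\in\Theta$ with $h_n=O_p(1)$;
\item[\rm(c)] with probability tending to one, $\|s(\theta)-Z\|\ge c\|h\|$ for all $\theta\in\Theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Carath\'eodory's form of the derivative. Let $\delta=\theta-\theta_0$ and $J(x)=\partial g(x,\theta_0)/\partial\theta^T$. Put $A(x,\theta_0)=J(x)$ and, for $\delta\ne0$,
\[
A(x,\theta)=J(x)+\big[g(x,\theta)-g(x,\theta_0)-J(x)\delta\big]\delta^T/\|\delta\|^2 .
\]
Then $g(x,\theta)-g(x,\theta_0)=A(x,\theta)\delta$, and $A(X,\cdot)$ is almost surely continuous at each $\theta$, including $\theta_0$. Take a ball $\|\delta\|\le\rho$ inside $\mathcal N$. The ratio $\|g(x,\theta)-g(x,\theta_0)\|/\|\delta\|$ is at most $\sup_{\mathcal N}\|\partial g/\partial\theta^T\|$ on this ball and at most $2\rho^{-1}\sup_\Theta\|g\|$ off it. So $L(X)=\sup_\theta\|A(X,\theta)\|$ is integrable, which gives (a).

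By (F1), $\bar A(\theta)=n^{-1}\sum_iA(x_i,\theta)$ converges uniformly in probability to the continuous function $\Gamma(\theta)=\E A(X,\theta)$, and $\Gamma(\theta_0)=G$. Since $s(\theta)=Z+\bar A(\theta)h$, we obtain (b).

The ratio $\|\Gamma(\theta)\delta\|/\|\delta\|$ is bounded away from zero on a small punctured open ball about $\theta_0$, because $G$ has rank $p$. On the compact complement of the ball it is continuous and positive, because $\Gamma(\theta)\delta=\E g(X,\theta)\ne0$. It is therefore at least $2c$ for some $c>0$, and (c) holds as soon as $\sup_\theta\|\bar A(\theta)-\Gamma(\theta)\|\le c$.
\end{proof}

\begin{lemma}\label{lem2}
Let $d_k=n^{-1}\sum_{i\in S_k}L(x_i)$. Then
\[
\sum_kz_kz_k^T\pto I,\qquad\max_k\|z_k\|\pto0,\qquad\sum_kd_k^2\pto0 .
\]
\end{lemma}

\begin{proof}
The laws of $K\|z_1\|^2$ and $Kd_1$ depend only on $m$. Their means are $r$ and $\E L(X)$, and as $m\to\infty$ they converge in distribution to $\chi_r^2$ and $\E L(X)$. By (F2), both families are uniformly integrable over $m\ge1$.

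Let $Y_k$ be either $Kd_k$ or a fixed entry of $Kz_kz_k^T$. Then $Y_1,\dots,Y_K$ are i.i.d., and $\tau(T)=\sup_m\E[|Y_1|1\{|Y_1|>T\}]\to0$ as $T\to\infty$. Truncation at level $T$ gives
\[
\E\Big|\frac1K\sum_k(Y_k-\E Y_k)\Big|\le\frac T{\sqrt K}+2\tau(T),\qquad
\E\max_k\frac{|Y_k|}K\le\frac TK+\tau(T).
\]
Letting $K\to\infty$ and then $T\to\infty$ shows that both left sides tend to zero. As $\E[Kz_kz_k^T]=I$, the first two claims follow. The third follows from $\sum_kd_k^2\le(\max_kd_k)\sum_kd_k=o_p(1)O_p(1)$.
\end{proof}

The next lemma is the key step. Note that $\theta$ need not be close to $\theta_0$.

\begin{lemma}\label{lem3}
For each fixed $M$, uniformly over all $\theta\in\Theta$ and $\lambda\in\R^r$ with $\|\lambda\|(1+\|h\|)\le M$,
\begin{equation}\label{key}
f(\theta,\lambda)=\lambda^Ts(\theta)-\tfrac12\|\lambda\|^2+o_p(1).
\end{equation}
The same is therefore true for random $M=O_p(1)$.
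\end{lemma}

\begin{proof}
Put $y_k=\lambda^Tw_k(\theta)$. By Lemma~\ref{lem1}(a),
\[
|y_k-\lambda^Tz_k|\le\|\lambda\|\,\|h\|\,d_k\le Md_k .
\]
By Lemma~\ref{lem2}, the vectors $(y_k)$ and $(\lambda^Tz_k)$ in $\R^K$ are thus at Euclidean distance $o_p(1)$, uniformly. Since $\|\lambda\|\le M$, the same lemma gives $\max_k|y_k|=o_p(1)$ and $\sum_ky_k^2=\|\lambda\|^2+o_p(1)$, uniformly. In particular, with probability tending to one, all $y_k$ lie in $\mathcal V\cap[-\frac12,\frac12]$. On that set $|\log(1+y)-y+y^2/2|\le|y|^3$. Now sum over $k$, using $\sum_ky_k=\lambda^Ts(\theta)$ and $\sum_k|y_k|^3\le\max_k|y_k|\sum_ky_k^2=o_p(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
\emph{Bounded $h$.} Let $\theta_n\in\Theta$ be random with $h_n=O_p(1)$. Then $s_n=s(\theta_n)=O_p(1)$ by Lemma~\ref{lem1}(b). Uniformly on the ball $\|\lambda-s_n\|\le1$, Equation~\eqref{key} reads
\[
2f(\theta_n,\lambda)=\|s_n\|^2-\|\lambda-s_n\|^2+o_p(1).
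\]
With probability tending to one, $f(\theta_n,\cdot)$ is larger at the centre than anywhere on the boundary. By concavity, its supremum over $\R^r$ is then its supremum over the ball. Hence
\begin{equation}\label{local}
2\ell_S(\theta_n)=\|s_n\|^2+o_p(1)=\|Z+Gh_n\|^2+o_p(1).
\end{equation}

\emph{Large $h$.} Fix $t>0$ and work on the event in Lemma~\ref{lem1}(c). For $\theta\in\Theta$ with $\|h\|\ge t$, choose
\[
\lambda=\frac t{\|h\|}\cdot\frac{s(\theta)-Z}{\|s(\theta)-Z\|}.
\]
Then $\|\lambda\|\le1$, $\|\lambda\|(1+\|h\|)\le1+t$ and $\lambda^Ts(\theta)\ge ct-\|Z\|$. By Equation~\eqref{key}, with probability tending to one,
\begin{equation}\label{far}
\inf_{\theta\in\Theta:\,\|h\|\ge t}\ell_S(\theta)\ge ct-\|Z\|-1 .
\end{equation}
On the other hand, \eqref{est} and \eqref{local} give $\ell_S(\hat\theta_S)\le\ell_S(\theta_0)+o_p(1)=\frac12\|Z\|^2+o_p(1)$. So $\hat h=\sqrt n(\hat\theta_S-\theta_0)$ satisfies
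\[
\PP(\|\hat h\|\ge t)\le\PP\big(\tfrac12\|Z\|^2+\|Z\|+2\ge ct\big)+o(1).
\]
Since $Z=O_p(1)$ and $t$ is arbitrary, $\hat h=O_p(1)$.

\emph{Least squares.} Let $h^*=-\Sigma G^TZ$, where now $\Sigma=(G^TG)^{-1}$. The point $\theta^*=\theta_0+h^*/\sqrt n$ lies in $\Theta$ with probability tending to one, so \eqref{local} applies to both $\hat\theta_S$ and $\theta^*$. Because $G^T(Z+Gh^*)=0$, the Pythagorean identity and \eqref{est} give
\begin{align*}
\|G(\hat h-h^*)\|^2&=\|Z+G\hat h\|^2-\|Z+Gh^*\|^2\\
&=2\ell_S(\hat\theta_S)-2\ell_S(\theta^*)+o_p(1)\le o_p(1).
\end{align*}
As $G$ has rank $p$, we conclude that $\hat h=-\Sigma G^TZ+o_p(1)\dto N(0,\Sigma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Let $\Pi=G\Sigma G^T$ be the orthogonal projection onto the column space of $G$, so that $G\hat h=-\Pi Z+o_p(1)$. By \eqref{local},
\begin{equation}\label{min}
2\ell_S(\hat\theta_S)=Z^T(I-\Pi)Z+o_p(1)
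\end{equation}
and $2\ell_S(\theta_0)=Z^TZ+o_p(1)$. Thus $\mathcal W(\theta_0)=Z^T\Pi Z+o_p(1)\dto\chi^2_p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl1}]
The model with $\phi$ fixed at $\phi_0$ satisfies Assumptions~\ref{A1}--\ref{A5} on $\{\gamma:(\phi_0,\gamma)\in\Theta\}$, with $G$ replaced by its last $p-q$ columns. Let $\Pi_0$ be the orthogonal projection onto their span. Applying \eqref{min} to both models gives $\mathcal W(\phi_0)=Z^T(\Pi-\Pi_0)Z+o_p(1)$. The two column spaces are nested, so $\Pi-\Pi_0$ is an orthogonal projection of rank $q$, and the limit is $\chi^2_q$.
\end{proof}

\begin{rmk}
An exact minimizer of $\ell_S$ exists with probability tending to one. On a closed ball about $\theta_0$ inside $\mathcal N$, each $f(\cdot,\lambda)$ is lower semicontinuous because $\mathcal V$ is open. Hence $\ell_S$ is lower semicontinuous there and attains its minimum on the ball. By \eqref{far}, the infimum of $\ell_S$ off the ball tends to infinity in probability, while $\ell_S(\theta_0)=O_p(1)$.
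\end{rmk}

\end{document}
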